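# A SHORT PROOF OF THE PERFORMANCE GUARANTEE OF LOCAL SEARCH FOR MINIMIZING A NONDECREASING SUPERMODULAR SET FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhe, Zhang, Wang and He proved that local search minimizes a nonnegative nondecreasing supermodular function of steepness $\theta<1$ over the $p$-element subsets of an $n$-set within the factor $\frac1{1-\varepsilon}\big[1+\frac{\theta}{(1-\theta)^2}\big]$, where $0<\varepsilon<1$. We give a short proof based on one threshold for the marginal values. It yields the better factor $\frac{1}{(1-\varepsilon)(1-\theta)}$ for the same algorithm. For fixed $\theta$ and $\varepsilon$, we also show that the algorithm stops after $O(n\log n)$ iterations from any starting set.

**AMS Subject Classification:** 90C27, 68W25

**Key Words:** supermodular set function, steepness, local search, performance guarantee

## 1. Introduction and Concepts

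Throughout, $I=\{1,\dots,n\}$ and $f:2^I\to\mathbb R$ is nonnegative, nondecreasing and supermodular. The last condition means that

$$f(X)+f(Y)\le f(X\cup Y)+f(X\cap Y)\qquad (X,Y\subseteq I).$$

Given an integer $p$ with $1\le p<n$, the problem is to find

$$\min\{f(X): X\subseteq I,\ |X|=p\}.\tag{1}$$

Zhe, Zhang, Wang and He [4] analysed an algorithm for (1) that exchanges one element at a time. Their main theorem bounds its error in terms of the steepness $\theta<1$ of $f$, defined in Section 2. The proof takes five lemmas. It expands the value of the union of the output and an optimal set in two ways, pairs off the elements in which these sets differ, and sums one exchange inequality for each pair.

For the greedy algorithm, the factor $1/(1-\theta)$ is known: see Sviridenko, Vondrák and Ward [3], and Karaca, Tihanyi and Kamgarpour [1, Theorem 1]. These results do not concern the output of local search. The closest other analysis of local search that we know is that of Pedramfar and Aggarwal [2, Theorem 8.1], for maximization over the bases of a matroid. It also sums over a pairing. The device of comparing two solutions through their intersection, which we use below, appears there.

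Our proof needs neither a pairing nor the expansions of the union. It tests the output against a single outside element, whose marginal value then serves as a threshold for all elements. This extends the familiar fact that, for additive weights, a set is optimal when a threshold separates its weights from the others. Of the five lemmas in [4], only the first two remain, and both are immediate from the definitions. The resulting guarantee is stronger than that of [4] whenever $0<\theta<1$.

Section 2 proves those two facts as one lemma. Section 3 states the algorithm, proves its guarantee and bounds the number of iterations.

We abbreviate $X\cup\{x\}$ to $X+x$ and $X\setminus\{x\}$ to $X-x$.

## 2. A Property of Supermodular Set Functions

For $x\in X\subseteq I$, the marginal value of $x$ in $X$ is $d_x(X)=f(X)-f(X-x)\ge0$. The *steepness* of $f$ is

$$\theta=\max_{x\in I,\ d_x(I)>0}\frac{d_x(I)-d_x(\{x\})}{d_x(I)},$$

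with $\theta=0$ if there is no such $x$. Supermodularity and monotonicity give $0\le\theta\le1$. We assume $\theta<1$, since otherwise the guarantee of [4] is not finite.

**Lemma 1.** *If $x\in X\subseteq Y\subseteq I$, then*

$$(1-\theta)\,d_x(I)\le d_x(X)\le d_x(Y).$$

**Proof.** The second inequality is supermodularity applied to $X$ and $Y-x$. In particular, $d_x(\{x\})\le d_x(X)$. The first inequality follows, because $(1-\theta)d_x(I)\le d_x(\{x\})$ holds by the definition of $\theta$ when $d_x(I)>0$, and trivially when $d_x(I)=0$. $\square$

## 3. The Local Search Algorithm and its Performance Guarantee

Fix $0<\varepsilon<1$ and put $\rho=(1-\theta)\varepsilon/n$. The following is the algorithm of [4], with a misprinted sign in its last step corrected and its output made explicit.

**Step i.** Take any $X_0\subseteq I$ with $|X_0|=p$, and put $i=0$.

**Step ii.** Choose $v\in X_i$ and $u\in I\setminus X_i$ that minimize $f(X_i-v+u)$.

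**Step iii.** If $f(X_i-v+u)\ge(1-\rho)f(X_i)$, stop and return $\bar X=X_i$. Otherwise put $X_{i+1}=X_i-v+u$, increase $i$ by one, and return to Step ii.

Every exchange that is carried out strictly lowers $f$, so the algorithm stops. Let $X^*$ be an optimal solution of (1).

**Theorem 1.** *Let $f$ be nonnegative, nondecreasing and supermodular with steepness $\theta<1$, and let $0<\varepsilon<1$. Then*

$$f(\bar X)\le\frac{f(X^*)}{(1-\varepsilon)(1-\theta)}\le\frac1{1-\varepsilon}\Big[1+\frac{\theta}{(1-\theta)^2}\Big]f(X^*).$$

**Proof.** Put $\delta=\rho f(\bar X)$, and choose $z\in I\setminus\bar X$ for which $\lambda=d_z(I)$ is smallest. For each $a\in\bar X$, the stopping rule gives $f(\bar X)\le f(\bar X-a+z)+\delta$. Subtracting $f(\bar X-a)$ and using Lemma 1, we get

$$d_a(\bar X)\le d_z(\bar X-a+z)+\delta\le\lambda+\delta.$$

By Lemma 1 again, every marginal value within a subset of $\bar X$ is at most $\lambda+\delta$, while every marginal value of an element outside $\bar X$ is at least $(1-\theta)\lambda$.

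Each of $\bar X$ and $X^*$ is obtained from $C=\bar X\cap X^*$ by adding $k=p-|C|$ elements one at a time. For $X^*$, these elements lie outside $\bar X$. Hence

$$f(\bar X)\le f(C)+k(\lambda+\delta),\qquad f(X^*)\ge f(C)+k(1-\theta)\lambda.$$

Since $f(C)\ge0$ and $k\delta\le\varepsilon f(\bar X)$, it follows that

$$(1-\varepsilon)f(\bar X)\le f(C)+k\lambda\le\frac{f(X^*)}{1-\theta}.$$

Finally, $\frac1{1-\theta}=1+\frac\theta{1-\theta}\le1+\frac{\theta}{(1-\theta)^2}$. $\square$

This completes the proof of the main theorem of [4]. The rest of the section concerns its sharpness and the running time.

**Remark.** The factor $1/(1-\theta)$ in Theorem 1 cannot be replaced by a smaller function of $\theta$ alone. Split $I$ into two sets $A$ and $B$ of size $p$, and put

$$f(X)=\Big(1-\frac\theta p\Big)|X\cap A|+(1-\theta)|X\cap B|+\frac\theta p\,|X\cap A|\,|X\cap B|.$$

The marginal values are nonnegative and nondecreasing in $X$. They range from $1-\theta/p$ to $1-\theta/p+\theta$ for elements of $A$, and from $1-\theta$ to $1$ for elements of $B$. So $f$ satisfies our assumptions and has steepness $\theta$.

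For $a\in A$ and $b\in B$ we have $d_a(A)=d_b(A-a+b)=1-\theta/p$. Thus the algorithm started at $A$ returns $A$, for every $\varepsilon$. The ratio $f(A)/f(B)=(1-\theta/p)/(1-\theta)$ tends to $1/(1-\theta)$ as $p\to\infty$.

Theorem 2 of [4] asserts that $o(n^3)$ iterations suffice, which we read with $\theta$ and $\varepsilon$ fixed. The argument given there ends with a bound that depends on $f(X_0)/f(X^*)$. We repeat that standard argument and then remove the dependence.

**Theorem 2.** *Under the assumptions of Theorem 1, the number $l$ of exchanges carried out satisfies*

$$l\le p+\frac{n}{(1-\theta)\varepsilon}\,\ln\frac{n}{(1-\theta)^3\varepsilon}.$$

*In particular, for fixed $\theta$ and $\varepsilon$ there are $O(n\log n)$ iterations. If $f(X^*)>0$, then also $l\le\frac{n}{(1-\theta)\varepsilon}\ln\frac{f(X_0)}{f(X^*)}$.*

**Proof.** Step iii and the inequality $1-\rho\le e^{-\rho}$ give

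$$f(X^*)\le f(X_l)\le e^{-\rho(l-j)}f(X_j)\qquad(0\le j\le l).\tag{2}$$

The case $j=0$ is the last assertion, which is the bound derived in [4].

Consider an exchange from $S+v$ to $S+u$. As $|S|=p-1$, there is some $b\in X^*\setminus S$. We have $f(S+u)\le f(S+b)$, by Step iii if $b=v$ and by Step ii otherwise. Lemma 1 now gives

$$(1-\theta)d_u(I)\le d_u(S+u)\le d_b(S+b)\le d_b(I)\le\frac{d_b(X^*)}{1-\theta}\le\frac{f(X^*)}{1-\theta}.$$

So every inserted element $u$ satisfies $d_u(I)\le f(X^*)/(1-\theta)^2$.

We may assume $l>p$. Each exchange either removes an element of $X_0$ for the first time or removes an element inserted earlier. The first case occurs at most $p$ times. Hence, for some $j\le p$, the exchange from $X_j$ to $X_{j+1}$ removes an element $v$ inserted earlier. By Step iii, monotonicity and Lemma 1,

$$\rho f(X_j)<f(X_j)-f(X_{j+1})\le d_v(X_j)\le d_v(I)\le\frac{f(X^*)}{(1-\theta)^2}.$$

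Thus $f(X^*)>0$, and (2) yields $e^{\rho(l-j)}<1/\big(\rho(1-\theta)^2\big)$. Taking logarithms and using $j\le p$ proves the bound. $\square$

## References

[1] O. Karaca, D. Tihanyi, M. Kamgarpour, Performance guarantees of forward and reverse greedy algorithms for minimizing nonsupermodular nonsubmodular functions on a matroid, arXiv:2103.01135.

[2] M. Pedramfar, V. Aggarwal, The origin matters: optimal approximation for monotone submodular maximization with feasible queries, arXiv:2612.41940.

[3] M. Sviridenko, J. Vondrák, J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, *Mathematics of Operations Research* (2017); arXiv:1311.4728.

[4] X. Zhe, F. Zhang, W. Wang, S. He, A polynomial time algorithm for minimizing a nondecreasing supermodular set function and its performance guarantee.
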